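# A duality-free proof of the comparison theorem for affine facial reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Yang compared four facial reduction methods on the Shor relaxation of a binary program whose linear relaxation is a nonempty subset of the unit cube. They showed that the matrix orders left by affine FR, diagonally dominant partial FR, diagonal partial FR and Sieve-SDP form a nondecreasing sequence, and that Sieve-SDP removes nothing. We give a short, self-contained proof. As in their analysis, diagonal steps delete rows and columns, and the first diagonally dominant step has maximum rank. The proof uses no duality theorem, and it does not determine the minimal face or the fixed variables.

**Key Words:** facial reduction, exposing vector, Shor relaxation, diagonal dominance, binary optimization

## 1 Introduction

Semidefinite programming (SDP) relaxations of combinatorial optimization (CO) problems often have no positive definite feasible point. Facial reduction (FR), due to Borwein and Wolkowicz [1], then replaces the matrix variable by a smaller one. Since an exact FR step is itself an SDP, cheaper variants are used. These include partial FR [9], Sieve-SDP [10] and affine FR [6, 7].

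The main theorem of Hu and Yang [6, Theorem 4.1] ranks these variants on the Shor relaxation. Their proof computes the output of each one. It uses linear programming duality to find the variables fixed at zero or one, a case analysis to describe the diagonally dominant exposing vectors, and eigenvalue interlacing to find their rank. It then analyzes the reduced problem to show that partial FR stops. Our numbering and this account follow the 2023 version [6]. The revised version [7] retains the comparison and also sets it up through duality.

The closest later work is by Hu [3, Theorem 3.1], who finds the minimal face of the Shor relaxation of a nonempty binary set. His exposing matrix is diagonally dominant, so the ranking of affine FR and partial FR can be deduced from his proof. That route needs the Goldman–Tucker theorem, the sets of fixed variables and a relative interior point. Hu and Xu [5] describe the faces that partial FR finds for more general relaxations, also using Goldman–Tucker in the polyhedral case.

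We show that the ranking can be proved without knowing what partial FR finds. There are three ingredients.

- **One identity.** No FR step discards a vector $(1,x)$ with $x$ in the linear relaxation. Affine FR keeps only the span of these vectors.
- **One weighted sum.** All the diagonal steps merge into a single diagonal step, which is also diagonally dominant.
- **One sign check.** No constraint with right-hand side zero has a nonzero positive semidefinite matrix, so Sieve-SDP cannot start.

The devices themselves are not new. The identity expresses the standard lift of a point of the cube into the Shor relaxation; see [3, Eq. (10)] and the references there. A similar argument with a sum of nonnegative terms appears in [4, Theorem 3.1]. Merging certificates with rapidly decreasing weights is a familiar trick for linear programs, where one FR step always suffices; see [8] for that fact. Our contribution is to show that these devices prove the whole theorem. The only outside facts used are that diagonally dominant matrices are positive semidefinite, and that $M\succeq0$ and $c^TMc=0$ imply $Mc=0$.

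## 2 Preliminaries

### 2.1 SDP relaxation for CO problems

Let $P=\{x\in\mathbb R^n\mid Ax\le b\}$, where $A$ has rows $a_1^T,\dots,a_m^T$. The CO problem has feasible set $P\cap\{0,1\}^n$. We make the same assumption as [6].

**Assumption 2.1.** $\emptyset\ne P\subseteq[0,1]^n$.

Coordinates of $\mathbb R^{n+1}$ are indexed by $0,\dots,n$, with unit vectors $e_0,\dots,e_n$. Write $\tilde x=\left[\begin{smallmatrix}1\\x\end{smallmatrix}\right]$. A symmetric matrix $M$ of order $n+1$ is determined by its polynomial $\tilde x^TM\tilde x$. Let $M_j$ and $N_i$ be the matrices with polynomials $a_j^Tx-b_j$ and $x_i^2-x_i$, respectively. The *Shor relaxation* is

$$
Y\succeq0,\qquad Y_{00}=1,\qquad \langle M_j,Y\rangle\le0\ \ (j=1,\dots,m),\qquad \langle N_i,Y\rangle=0\ \ (i=1,\dots,n). \tag{1}
$$

### 2.2 Facial reduction

FR looks for an exposing vector among the combinations of the constraints that have nonnegative weights on the inequalities and total right-hand side zero. In (1), the weight of $Y_{00}=1$ must therefore vanish. The candidates are

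$$
W(y,z):=\sum_j y_jM_j+\sum_i z_iN_i=
\begin{bmatrix}-b^Ty&\frac12(A^Ty-z)^T\\[2pt] \frac12(A^Ty-z)&\operatorname{Diag}(z)\end{bmatrix},
\qquad y\in\mathbb R^m_+,\ z\in\mathbb R^n. \tag{2}
$$

Let $\mathcal D$ denote the nonnegative diagonal matrices. Let $\mathcal{DD}$ denote the symmetric matrices with $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. In every order, $\mathcal D\subseteq\mathcal{DD}\subseteq\mathbb S_+$.

*Partial FR* with a cone $\mathcal C\subseteq\mathbb S_+$ maintains a substitution $Y=VRV^T$, starting from $V=I$. A step has two parts.

1. Choose $W$ of the form (2) such that $V^TWV\in\mathcal C\setminus\{0\}$.
2. Replace $V$ by $VB$, where the columns of $B$ are a basis of $\operatorname{null}(V^TWV)$.

The method stops when no such $W$ exists. The order of the reduced variable $R$ is then $\operatorname{rank}V$. As in [6, Section 4.2.1], a step with $\mathcal D$ takes unit vectors as the columns of $B$. It thus deletes the rows and columns at which $V^TWV$ has a positive diagonal entry.

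If slack variables are used, $y_j$ may become free after a step in which it was positive. This allows no new reduction. Each earlier $W$ satisfies $V^TWV=0$ for the current $V$, so adding large multiples of the earlier multipliers restores $y\ge0$.

*Sieve-SDP* looks for a single constraint with right-hand side zero whose matrix consists of a positive definite principal block and zeros elsewhere. An equation may first be multiplied by $-1$. The rows and columns of the block are deleted, and the search is repeated.

## 3 Affine FR

Affine FR writes $\operatorname{aff}P=\{x\mid U^T\tilde x=0\}$ and uses $UU^T$ as an exposing vector. This leaves a matrix variable of order $r_A=\dim P+1$. Points are affinely independent exactly when their lifts $\tilde x$ are linearly independent, so

$$
r_A=\dim\operatorname{span}\{\tilde x\mid x\in P\}. \tag{3}
$$

We need nothing else about the method.

## 4 Theoretical comparisons

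**Theorem 4.1** (Hu and Yang [6]). *Suppose that Assumption 2.1 holds. Consider the order of the matrix variable in (1) after each of the following methods:*

- *$r_A$, after affine FR;*
- *$r_P^+$, after partial FR with $\mathcal{DD}$, where the first exposing vector has maximum rank;*
- *$r_P$, after partial FR with $\mathcal D$, where each step deletes rows and columns;*
- *$r_S$, after Sieve-SDP.*

*Then*

$$
r_A\le r_P^+\le r_P\le r_S=n+1.
$$

*Proof.* No method increases the order, so $r_P\le n+1$. The rest is given by Corollaries 4.1 and 4.2 and Lemma 4.3 below. □

All other choices of exposing vectors and bases are arbitrary. The maximum-rank rule is the one used in [6, Section 4.2], and Remark 4.1 shows that some such rule is necessary. Assumption 2.1 is in force throughout this section.

### 4.1 Partial FR

**Lemma 4.1.** *Let $x\in P$. Throughout partial FR, with any cone $\mathcal C\subseteq\mathbb S_+$ and any bases, $\operatorname{range}V$ contains the vectors*

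$$
u_0:=\tilde x,\qquad u_i:=\sqrt{x_i(1-x_i)}\;e_i\quad(i=1,\dots,n).
$$

*Proof.* Every $W=W(y,z)$ in (2) satisfies

$$
\sum_{i=0}^n u_i^TWu_i
=y^T(Ax-b)+\sum_{i=1}^n z_i(x_i^2-x_i)+\sum_{i=1}^n z_ix_i(1-x_i)
=y^T(Ax-b)\le0. \tag{4}
$$

The claim holds for $V=I$. Suppose that $u_i=Vc_i$ for all $i$, and that the next step uses $M=V^TWV\succeq0$. By (4), the nonnegative numbers $c_i^TMc_i$ have a nonpositive sum. Hence $Mc_i=0$ for all $i$. Thus $c_i\in\operatorname{range}B$ and $u_i\in\operatorname{range}(VB)$. □

**Corollary 4.1.** $r_A\le r_P^+$.

*Proof.* The range of the final $V$ contains $\tilde x$ for every $x\in P$. Now apply (3). □

### 4.2 Non-negative diagonal and diagonally dominant matrices

For $y\in\mathbb R^m$, let $d(y):=(-b^Ty,\,A^Ty)\in\mathbb R^{n+1}$. By (2),

$$
W(y,A^Ty)=\operatorname{Diag}(d(y)).
$$

**Lemma 4.2.** *Suppose that partial FR with $\mathcal D$ deletes the index set $Z$ in total. Then there is $y\ge0$ such that $d(y)$ is positive on $Z$ and zero elsewhere.*

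*Proof.* Let step $k$ use $W(y^{(k)},z^{(k)})$, and let $J_k$ be the set of indices present before that step. Since $P\neq\emptyset$ and $\tilde x_0=1$, Lemma 4.1 gives $0\in J_k$. The principal submatrix on $J_k$ is diagonal, so its row $0$ gives $z^{(k)}_i=(A^Ty^{(k)})_i$ for $i\in J_k\setminus\{0\}$. Its diagonal entries are therefore $d_i(y^{(k)})$ for $i\in J_k$.

It follows that $d_i(y^{(k)})=0$ at every step that $i$ survives, and $d_i(y^{(k)})>0$ at the step that deletes $i$. Put $y=\sum_k\varepsilon^ky^{(k)}$. Then $d_i(y)=\sum_k\varepsilon^kd_i(y^{(k)})$ is a polynomial in $\varepsilon$. It is zero if $i\notin Z$, and its lowest nonzero coefficient is positive if $i\in Z$. Any sufficiently small $\varepsilon>0$ gives the claim. □

**Corollary 4.2.** $r_P^+\le r_P$.

*Proof.* We may assume $Z\ne\emptyset$. For $y$ as in Lemma 4.2, the matrix $W(y,A^Ty)$ lies in $\mathcal D\subseteq\mathcal{DD}$ and has rank $|Z|$. The first step with $\mathcal{DD}$ has maximum rank, so it already lowers the order to at most $n+1-|Z|=r_P$. □

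### 4.3 Sieve-SDP

**Lemma 4.3.** $r_S=n+1$.

*Proof.* A matrix accepted by Sieve-SDP is nonzero and positive semidefinite. Its polynomial is therefore nonzero and nonnegative on all of $\mathbb R^n$. The constraints of (1) with right-hand side zero offer only $\pm(x_i^2-x_i)$ and $a_j^Tx-b_j$. The former take both signs. The latter is affine, so it would have to be a positive constant, which contradicts $P\neq\emptyset$. □

This completes the proof of Theorem 4.1.

### 4.4 Variants

The following remarks are not used in the proof above.

**Remark 4.1** (Dropping maximum rank). Partial FR depends on the chosen bases [5, Remark 2.1]. With $\mathcal{DD}$, one can choose them so that the columns of $V$ have disjoint supports [5, 9]. Under that rule, Theorem 4.1 holds without the maximum-rank condition. Indeed, for $y$ as in Lemma 4.2, the matrix $V^T\operatorname{Diag}(d(y))V$ is nonnegative and diagonal. It must vanish at termination, so the rows of $V$ indexed by $Z$ are zero and $r_P^+\le n+1-|Z|$.

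With neither rule, the theorem is false. Describe $P=\{0\}\subset\mathbb R^2$ by $x\le0$ and $-x\le0$, so that $r_P=1$. Let the first $\mathcal{DD}$ step use $e_1e_1^T$ and the basis $e_0+e_2,\ e_0+2e_2$. Since $W_{00}=0$ in (2), any positive semidefinite $V^TWV$ at the next step is a multiple of $\left[\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right]$. This matrix is not in $\mathcal{DD}$, so the method stops at order $2$.

**Remark 4.2** (Mixed-binary problems). Suppose that only the variables indexed by $\mathcal B$ are binary, that $P\ne\emptyset$, and that $0\le x_i\le1$ on $P$ for $i\in\mathcal B$. Then (1) contains $N_i$ only for $i\in\mathcal B$, and $z_i=0$ for $i\notin\mathcal B$ in (2). Theorem 4.1 still holds, in line with [6, Remark 4.2]. In Lemma 4.1, keep only $u_0$ and the $u_i$ with $i\in\mathcal B$. In Lemma 4.2, a continuous index has diagonal entry zero and is never deleted. Hence $(A^Ty)_i=0$ at such an index, and $z=A^Ty$ is admissible. The other arguments are unchanged.

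**Remark 4.3** (Other bases with $\mathcal D$). One could modify diagonal partial FR by changing basis between steps, rather than deleting rows and columns. The inequality $r_P^+\le r_P$ survives this modification. Here we do use duality, together with the exposing matrix of [3, Eq. (14)]. The affine Farkas lemma [2, Theorem 3.22] says that if $P\neq\emptyset$ and $g^Tx\le\delta$ on $P$, then $A^Ty=g$ and $b^Ty\le\delta$ for some $y\ge0$.

Let the modified method end at $V$, and put $T=\{i\ge1\mid e_i\notin\operatorname{range}V\}$. Since $\operatorname{range}V$ also contains some $\tilde x$, we have $\operatorname{rank}V\ge n+1-|T|$. By Lemma 4.1 and convexity, each $x_i$ with $i\in T$ equals a constant $c_i\in\{0,1\}$ on $P$. Thus $\ell(x)=\sum_{i\in T}((1-2c_i)x_i+c_i)$ vanishes on $P$.

The Farkas lemma gives $y\ge0$ and $\gamma\ge0$ with $y^T(Ax-b)=\ell(x)+\gamma$ for all $x$. Evaluating at a point of $P$ shows that $\gamma=0$. If $z$ is the indicator vector of $T$, then $W(y,z)$ has polynomial $\sum_{i\in T}(x_i-c_i)^2$. It is therefore diagonally dominant of rank $|T|$, and $r_P^+\le n+1-|T|\le\operatorname{rank}V$.

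## 5 Conclusion

Under Assumption 2.1 and the conventions of Theorem 4.1, the comparison of Hu and Yang follows from identity (4), a weighted sum of multipliers and a sign check. The proof compares the four orders directly. Their exact values and the associated singularity degrees, for which we refer to [3, 6], are not needed.

## References

[1] J. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, Journal of Mathematical Analysis and Applications, 83 (1981), pp. 495–530.

[2] M. Conforti, G. Cornuéjols, and G. Zambelli, *Integer Programming*, Springer, 2014.

[3] H. Hu, *On the singularity degree of Shor relaxations for 0–1 programs*, arXiv:2607.12476, 2026.

[4] H. Hu, B. Smith, and M. Xu, *Face identification via polyhedral relaxations for binary programs: a comparison with factor-width partial facial reduction*, arXiv:2608.15676, 2026.

[5] H. Hu and M. Xu, *Face structure in partial facial reduction of semidefinite relaxations of binary programs*, arXiv:2607.25689, 2026.

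[6] H. Hu and B. Yang, *Affine FR: an effective facial reduction algorithm for semidefinite relaxations of combinatorial problems*, Optimization Online, September 2023.

[7] H. Hu and B. Yang, *Affine facial reduction for semidefinite relaxations of binary and mixed-binary optimization problems*, arXiv:2402.11796 (revised version of [6]).

[8] H. Im and H. Wolkowicz, *Revisiting degeneracy, strict feasibility, stability, in linear programming*, European Journal of Operational Research, 2023.

[9] F. Permenter and P. Parrilo, *Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone*, Mathematical Programming, 171 (2018), pp. 1–54.

[10] Y. Zhu, G. Pataki, and Q. Tran-Dinh, *Sieve-SDP: a simple facial reduction algorithm to preprocess semidefinite programs*, Mathematical Programming Computation, 11 (2019), pp. 503–586.
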